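\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gir}{\mathsf{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\hp}{\hat p}

\title[Independent sets in hypergraphs of large girth]{The exact computational threshold for independent sets in hypergraphs of large girth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For every $k\ge3$ and $\Delta\ge3$ we determine the computational threshold $\lambda_c(k,\Delta)$ of the hardcore model on $k$-uniform hypergraphs of maximum degree $\Delta$ and large girth. If $\lambda<\lambda_c$ and the girth exceeds a constant depending on $k,\Delta,\lambda$, the Glauber dynamics has relaxation time $O(n)$ and the partition function has an FPRAS. If $\lambda>\lambda_c$, approximating the partition function is NP-hard under any fixed lower bound on the girth. For unweighted independent sets at large girth, the last tractable degree is $11,22,46,93$ for $k=3,4,5,6$, and $1.4673\ldots\cdot2^k+O(1)$ in general. This exceeds the uniqueness threshold of the regular hypertree by a factor of order $k$.
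\end{abstract}
\maketitle

\section{Introduction}

This paper locates the point at which it becomes hard to sample and approximately count independent sets in $k$-uniform hypergraphs without short cycles. A set of vertices is independent if it contains no hyperedge. The hardcore model with fugacity $\lambda$ gives an independent set $I$ probability $\lambda^{|I|}/Z$, so that for $\lambda=1$ the partition function $Z$ counts independent sets.

For graphs of maximum degree $\Delta$ the transition is known exactly. Weitz \cite{Weitz} approximated $Z$ in polynomial time for $\lambda<(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$, and above this value the problem is NP-hard \cite{Sly,SS}. The value is the uniqueness threshold of the $\Delta$-regular tree.

For hypergraphs this correspondence fails. Take $\lambda=1$. The regular hypertree has a unique Gibbs measure up to a degree of order $2^k/k$, but Bez\'akov\'a, Galanis, Goldberg, Guo and \v Stefankovi\v c \cite{BGGGS} proved hardness for $\Delta\ge5\cdot2^{k/2}$. Hermon, Sly and Zhang \cite{HSZ} matched this order by proving rapid mixing for $\Delta\le c2^{k/2}$. They reached $c2^k/k^2$ on linear hypergraphs (where two hyperedges share at most one vertex) and $c2^k/k$ on regular hypergraphs with few short cycles. This led them to suggest that large overlaps might be the only reason for the mismatch with tree uniqueness. Qiu and Wang \cite{QW} later proved hardness on linear hypergraphs for $\Delta\ge2.5\cdot2^k+1$. They asked for the exact transition, and whether it lies at the algorithmic bound, the uniqueness threshold or the hardness bound.

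We find the exact transition for hypergraphs of large girth. For $k,\Delta\ge3$, let $\lambda_c=\lambda_c(k,\Delta)$ be defined by the equations
\begin{equation}\label{e:lc}
\lambda_c=\frac{\Delta t-1}{(1-t)^\Delta},\qquad
\Big(\frac{\lambda_c}{1+\lambda_c}\Big)^{k-2}=\frac{(\Delta-1)t^2}{\Delta t-1},\qquad \frac1\Delta<t<1.
\end{equation}
They have exactly one solution (Lemma~\ref{l:lc}). Setting $k=2$ returns the threshold for graphs.

\begin{thm}\label{t:main}
Fix $k\ge3$, $\Delta\ge3$ and a rational $\lambda>0$, and consider $n$-vertex $k$-uniform hypergraphs of maximum degree at most $\Delta$.
\begin{enumerate}[1.]
\item If $\lambda<\lambda_c$, there is $\gir=\gir(k,\Delta,\lambda)$ such that on hypergraphs of girth at least $\gir$ the Glauber dynamics has relaxation time $O(n)$ and mixing time $O(n^2)$, and $Z$ has a fully polynomial randomized approximation scheme (FPRAS).
\item If $\lambda>\lambda_c$, then for every $\gir$ it is NP-hard to approximate $Z$ within a factor of $2$ on hypergraphs of girth at least $\gir$.
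\end{enumerate}
\end{thm}

The critical case never occurs at $\lambda=1$, so for unweighted independent sets every degree is classified.

\begin{cor}\label{c:unweighted}
Let $\lambda=1$ and $k\ge3$. There is an integer $\Delta_k$ such that the conclusion of part 1 holds for $\Delta\le\Delta_k$ and that of part 2 holds for $\Delta>\Delta_k$. Its values for $k=3,4,5,6$ are $11,22,46,93$, and
\[
\Delta_k=\frac{x^2}{4(x-1)}\,2^k+O(1)=1.4673\ldots\cdot2^k+O(1),\qquad\text{where } x=1+e^{-x}.
\]
\end{cor}

Thus tree uniqueness does not govern the complexity even when the hypergraph looks like a tree around every vertex. The dynamics remains rapid for a further factor of order $k$ in the degree. Our proof of part 1 gives no explicit value of $\gir$, and its mixing bound is weaker than the $O(n\log n)$ obtained in \cite{HSZ} for smaller degrees. We do not know whether part 1 holds for all linear hypergraphs.

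Since \cite{HSZ}, perfect samplers \cite{QWZ}, deterministic algorithms \cite{FGWWY} and a counting local lemma for general constraints \cite{LWYZZ} have been found. None of them reaches degrees of larger order than $2^k/k$. In a limit of large degree, the Bethe free energy gives the asymptotics of $\log Z$ on locally sparse hypergraphs \cite{JPPS}. For graphs, rapid mixing beyond uniqueness is known under a condition on the least adjacency eigenvalue \cite{CCCYZ,GJMPPS}. Girth assumptions have been combined with strong spatial mixing on trees \cite{CLMM}, with local inverses of the influence matrix \cite{CYYZ}, and with spectral estimates on stars \cite{CL}. The criteria in these papers are imposed under arbitrary pinnings of spins. That is too much to ask here, since pinning vertices to $1$ can turn hyperedges into ordinary edges.

Our main tool is a criterion which involves only distant pinnings. We call a system \emph{stable} if, on trees and far from all pinned vertices, the Hessian of its Bethe free energy has a local certificate of definiteness (Definition~\ref{d:stable}). It applies to any symmetric $k$-ary interaction that is \emph{permissive}, meaning that a spin may always be changed to $0$ and that a single $1$ is allowed.

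\begin{thm}\label{t:stable}
If a permissive two-spin system is stable at degree $\Delta$, then there are $\gir$ and $C$ such that its Glauber dynamics has relaxation time at most $Cn$ on every $n$-vertex $k$-uniform hypergraph of maximum degree at most $\Delta$ and girth at least $\gir$.
\end{thm}

\subsection{Proof outline}

On a hypertree, the correlation matrix of the $k$ spins in a hyperedge is a diagonal matrix minus a matrix of rank one. The rank one term causes non-uniqueness, as it lets $k-1$ children push their parent in the same direction. Mixing on a finite hypergraph is controlled by a quadratic form instead, and there this term has the favourable sign. We show in Section~\ref{s:indep} that the worst hyperedge has only two vertices of high degree, the other $k-2$ being leaves. These are the hyperedges in the reduction of Qiu and Wang, and $\lambda_c$ is the uniqueness threshold of the two-spin system on graphs which they encode.

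Theorem~\ref{t:stable} is proved in Section~\ref{s:girth} by contradiction. Let $f$ be an eigenfunction with a very small eigenvalue. We approximate its gradients by local functions. A Bochner identity, as in \cite{BCDP,KKO,GJMPPS,CL}, shows that a localized squared norm of their sum is nearly zero. An orthogonal decomposition on trees splits this quantity into the Bethe Hessian and a sum of squares, so by stability every piece is small. We then recover the Dirichlet form of $f$ from the same pieces, which is the contradiction. The boundary condition of a large ball may influence its centre throughout. We use only martingale convergence to compare the boundary conditions of nearby balls.

Section~\ref{s:hard} proves hardness by adapting the reductions of \cite{SS,QW} to large girth. Section~\ref{s:count} completes the proofs of Theorem~\ref{t:main} and Corollary~\ref{c:unweighted}.

\section{Preliminaries}

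\subsection{Definition of model}

We identify a hypergraph $G=(V,F)$ with its bipartite incidence graph, whose \emph{nodes} are the vertices and the hyperedges. Distances, adjacency and degrees refer to this graph. Thus two vertices of a hyperedge are at distance $2$, and a hyperedge has degree $k$. The girth is the least number of hyperedges on a cycle. For a node $c$ let $B(c,r)=\{v\in V:\dist(c,v)\le r\}$.

A two-spin system consists of $\lambda>0$ and a symmetric function $\psi:\{0,1\}^k\to[0,\infty)$. Its Gibbs measure is
\[
\mu(\sigma)=\frac1Z\prod_{v\in V}\lambda^{\sigma_v}\prod_{a\in F}\psi(\sigma_a),\qquad\sigma\in\{0,1\}^V.
\]
It is \emph{permissive} if the support of $\psi$ is closed downwards and contains the vectors with a single $1$. The hardcore model is the case $\psi(x)=1-x_1\cdots x_k$.

For $A\subseteq V$ let $P_A$ be conditional expectation given the spins outside $A$, an orthogonal projection on $L^2(\mu)$. Put $Q_v=I-P_{\{v\}}$. If $A\subseteq A'$ then $P_AP_{A'}=P_{A'}$. We call disjoint sets $A,A'$ \emph{separated} if no hyperedge meets both, and then $P_AP_{A'}=P_{A'}P_A=P_{A\cup A'}$.

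The Glauber dynamics resamples a uniformly chosen spin from its conditional law. Its relaxation time is $n/\gamma$, where $\gamma$ is the least nonzero eigenvalue of $L=\sum_vQ_v$.

Consider a permissive system and a set $A$ of at most $m$ vertices. Only finitely many laws of $\sigma_A$ given the other spins occur, up to relabelling, and each has a support that is closed downwards. It follows that every possible value of $\sigma_A$, under any pinning of other spins, has probability at least $c(m)>0$, and that
\begin{equation}\label{e:local}
\|(I-P_A)\varphi\|^2\le C(m)\sum_{v\in A}\|Q_v\varphi\|^2.
\end{equation}
Since the projections commute, \eqref{e:local} also holds when $A$ is a union of pairwise separated sets of size at most $m$.

\subsection{Tree states and stability}

Let $W\subseteq V$ be such that the incidence graph has no cycle inside $W\cup F$. The measure $\pi$ obtained by conditioning $\mu$ on a feasible configuration outside $W$ is called a \emph{tree state}. Given $r_*$, a vertex $v$ is \emph{deep} for $\pi$ if $B(v,r_*)\subseteq W$.

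\begin{dfn}\label{d:stable}
A system is \emph{stable at degree $\Delta$} if there are constants $\delta\in(0,1)$, $r_*$ and $C$ with the following property. For every $G$ of maximum degree at most $\Delta$ and every tree state $\pi$ there are weights $w^\pi_{a,v}\in[0,1]$, defined for deep $v$ and $a\ni v$, such that:
\begin{enumerate}
\item[(S1)] $\sum_{a\ni v}w^\pi_{a,v}\le1-\delta$ for every deep $v$.
\item[(S2)] If all vertices of $a$ are deep, then every function $\varphi$ of $\sigma_a$ satisfies
\[
\Var_\pi\varphi\ge\sum_{v\in a}(1-w^\pi_{a,v})\Var_\pi\E_\pi[\varphi\mid\sigma_v].
\]
\item[(S3)] If $v$ is deep for both $\pi$ and $\pi'$, then $|w^\pi_{a,v}-w^{\pi'}_{a,v}|$ is at most $C$ times the total variation distance between their marginals on $B(v,2)$.
\end{enumerate}
\end{dfn}

The Hessian of the Bethe free energy (see \cite{WF}) has the form $\sum_a\Var\varphi_a-\sum_v(\deg v-1)\Var\varphi_v$, where $\E[\varphi_a\mid\sigma_v]=\varphi_v$. Conditions (S1) and (S2) bound it below by $\delta\sum_v\Var\varphi_v$. The idea of sharing the vertex terms among the hyperedges appears in the convexity conditions of Heskes \cite{Heskes}.

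\subsection{The critical fugacity}

For the hardcore model write
\[
d=\Delta-1,\qquad\hp=\frac{\lambda}{1+\lambda},\qquad\tau=\hp^{\,k-2}<1.
\]
Let $p_*$ be the fixed point of the decreasing map
\begin{equation}\label{e:rec}
p\mapsto\frac{\lambda(1-\tau p)^d}{1+\lambda(1-\tau p)^d}.
\end{equation}
Put $t_*=\tau p_*$ and $s_*=t_*/(1-t_*)$. The derivative of \eqref{e:rec} at $p_*$ is $-\rho$, where
\[
\rho=ds_*(1-p_*).
\]

\begin{lem}\label{l:lc}
The equations \eqref{e:lc} have exactly one solution, and $\rho-1$ has the sign of $\lambda-\lambda_c$.
\end{lem}

\begin{proof}
Parametrize $\lambda=(\Delta t-1)/(1-t)^\Delta$, which increases from $0$ to $\infty$ on $1/\Delta<t<1$. Put $T=dt^2/(\Delta t-1)$. Since $\rho=dt_*/(1-t_*+\lambda(1-t_*)^\Delta)$, the sign of $\rho-1$ is that of $t_*-t$. The increasing function $x\mapsto x+x/(\lambda(1-x)^d)$ equals $\tau$ at $t_*$ and $T$ at $t$. So $\rho-1$ has the sign of $\tau-T$, which is the sign of $K(t)-(k-2)$ for
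\[
K(t)=\frac{\log(1+y)}{\log(1+1/\lambda)},\qquad y=\frac1T-1=\frac{(1-t)(dt-1)}{dt^2}.
\]
We have $K\le0$ for $t\le1/d$, and $K\to\infty$ as $t\to1$. It remains to show that $K$ is strictly increasing for $t>1/d$. On $(1/d,2/\Delta]$ both $y$ and $\lambda$ increase. On $[2/\Delta,1)$ we have $\lambda>1$ and
\[
(\log y)'\ge-\frac1{t(1-t)}\ge-\frac{\Delta}{2(1-t)},\qquad(\log\lambda)'\ge\frac\Delta{1-t}.
\]
The derivative of $\log\log(1+z)$ with respect to $\log z$ lies in $[1/(1+z),1]$. Hence $(\log K)'\ge(\hp-\frac12)\Delta/(1-t)>0$.
\end{proof}

\section{Stable systems at large girth}\label{s:girth}

In this section we prove Theorem~\ref{t:stable}. Constants $C$ depend only on the system, on $\Delta$ and on the constants of Definition~\ref{d:stable}.

\subsection{Projections on a tree}

A \emph{region} is a ball $U=B(o,R)$ in a hypergraph of girth greater than $2R+4$. Conditioning on the spins outside a region gives a tree state. In a pair $(c,r)$ below, $r$ is always even if $c$ is a vertex and odd if $c$ is a hyperedge.

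Let $c$ be a node within distance $R$ of $o$, let $c'$ be adjacent to $c$, and let $r\ge2$. Define $D_r=D_r(c,c')$ as the set of $x\in U$ such that $\dist(c,x)\ge r$ and the path from $c$ to $x$ passes through $c'$. The operators
\[
M_r=M_r(c,c')=P_{D_{r+2}}-P_{D_r}
\]
are mutually orthogonal projections as $r$ varies. The proof of the next lemma is postponed to Section~\ref{s:remaining}.

\begin{lem}\label{l:tree}
There is a constant $\theta<1$ such that for all $\varphi$ and all even $\ell\ge2$,
\begin{align}
\|M_rP_{D_r\setminus D_{r+\ell}}\|&\le C\theta^\ell,\label{e:mix}\\
\|M_r\varphi\|^2&\le C\sum_{x\in D_r}\theta^{\dist(c,x)-r}\|Q_x\varphi\|^2,\label{e:weighted}\\
\|(I-P_{D_r})\varphi\|^2&\le C\sum_{x\in D_r}\|Q_x\varphi\|^2.\label{e:poincare}
\end{align}
\end{lem}

For a ball $B(c,r)$ well inside $U$ let $E_{c,r}=P_{U\setminus B(c,r)}$. We abbreviate $E_v=E_{v,0}$ and $E_a=E_{a,1}$, and add a superscript $U$ when the region matters. For $r\ge2$ put
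\[
\Pi_{c,r}=E_{c,r}-E_{c,r-2}-\sum_{c'\sim c}(E_{c',r-1}-E_{c,r-2}).
\]
Number the neighbours $c_1,c_2,\dots$ of $c$, and write $P^{(i)}=P_{D_r(c,c_i)}$ and $M^{(i)}=M_r(c,c_i)$. Operators belonging to different branches commute, and $E_{c,r}=\prod_i(P^{(i)}+M^{(i)})$. The operator $\Pi_{c,r}$ consists of the terms of this product with at least two factors $M$. Grouping them by the first two such factors gives
\begin{equation}\label{e:pairs}
\Pi_{c,r}=\sum_{i<j}\Pi^{ij}_{c,r},\qquad
\Pi^{ij}_{c,r}=M^{(i)}M^{(j)}\prod_{l<j,\,l\ne i}P^{(l)}\prod_{l>j}(P^{(l)}+M^{(l)}).
\end{equation}
The summands are mutually orthogonal projections, so $\Pi_{c,r}$ is an orthogonal projection.

The following Parseval formula uses the same alternating sums over balls as Bowen's $f$-invariant \cite{Bowen}.

\begin{lem}\label{l:parseval}
Let $m\ge2$ be even and $B(u,2m+4)\subseteq U$. Suppose that $h=Q_uh=E_{u,m}h$. Then for every $\varphi$,
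\[
\ip\varphi h=\sum_{a\ni u}\ip{E_a\varphi}{E_ah}-(\deg u-1)\ip{E_u\varphi}{E_uh}+\sum_{r=2}^m\ \sum_{c:\,u\in B(c,r)}\ip{\Pi_{c,r}\varphi}{\Pi_{c,r}h}.
\]
\end{lem}

\begin{proof}
Since $h=Q_uh$, we have $E_{c,r}h=0$ unless $u\in B(c,r)$, so only nodes near $u$ contribute below. For $1\le r\le m$ let
\[
T_r=\sum_cE_{c,r}h-\sum_{c'}(\deg c'-1)E_{c',r-1}h.
\]
Collecting terms gives $T_r-T_{r-1}=\sum_c\Pi_{c,r}h$. It therefore suffices to show that $T_m=h$. Root the tree at $u$, and let $a(v)$ be the parent of a vertex $v\ne u$. Then
\[
T_m=E_{u,m}h+\sum_{v\ne u}(E_{v,m}-E_{a(v),m-1})h.
\]
Let $D$ be the set of descendants of $v$ in $U$ at distance at least $m$ from $v$. Then $E_{a(v),m-1}=E_{v,m}P_D$. Also $P_Dh=h$, because $D$ is disjoint from $B(u,m)$. So every term of the last sum vanishes.
\end{proof}

\subsection{Changing the region}

Suppose that Theorem~\ref{t:stable} is false. Then there is a sequence of hypergraphs whose girths tend to infinity and whose gaps $\gamma$ tend to zero. We write $\lim$ for the limit along a fixed nonprincipal ultrafilter on this sequence, so that every bounded quantity has a limit. On each hypergraph choose $f$ with
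\[
Lf=\gamma f,\qquad g_u=Q_uf,\qquad\sum_u\|g_u\|^2=1.
\]
The projections $Q_u$ and $Q_v$ commute when $\dist(u,v)\ge4$. Expanding $\|Lf\|^2=\gamma$ gives the Bochner identity
\begin{equation}\label{e:bochner}
\gamma=\sum_{\dist(u,v)\le2}\ip{g_u}{g_v}+\sum_{\dist(u,v)\ge4}\|Q_vg_u\|^2,
\end{equation}
where the sums are over ordered pairs. The first sum is at most $C$ in absolute value, so the second is also at most $C$.

An \emph{array} is a family $X=(X_i)$ in $L^2(\mu)$, given for each hypergraph in the sequence. Each index $i$ is attached to a node $c_i$, and boundedly many indices are attached to any one node. Put $\tn X^2=\lim\sum_i\|X_i\|^2$.

Our arrays will depend on a choice of region $U_i=B(o_i,R)$ for each index. Here $R$ is fixed along the sequence and $\dist(o_i,c_i)\le j$ for a fixed $j$. We say that $X^U$ \emph{settles} if, for every $j$, the norms $\tn{X^U}$ are bounded for large $R$, and $\tn{X^U-X^{U'}}\to0$ uniformly as the radii $R,R'$ of two such choices tend to infinity.

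\begin{lem}\label{l:settle}
If $X^U$ settles and the sets $A_i\subseteq V$ do not depend on $U$, then $(P_{U_i\setminus A_i}X_i^U)$ settles.
\end{lem}

\begin{proof}
Approximating $X^U$ by its value at one large radius, we may assume that $X$ does not depend on $U$. The quantity $N(R)=\lim\sum_i\|P_{B(c_i,R)\setminus A_i}X_i\|^2$ is nonincreasing in $R$, so it converges. Suppose that $B(c_i,R_1)\subseteq U_i\subseteq B(c_i,R_2)$ for all $i$. By Pythagoras' theorem, the squared distance between the projected arrays for $U_i$ and for $B(c_i,R_2)$ is at most $N(R_1)-N(R_2)$.
\end{proof}

Lemma~\ref{l:settle} does not apply to the array whose entries all equal $f$, since that array is unbounded. The projections $\Pi_{c,r}$ see only second differences of $f$, however, and \eqref{e:bochner} controls these. This gives the next lemma, whose proof is also postponed.

\begin{lem}\label{l:second}
For each $r\ge2$ the array $(\Pi^U_{c,r}f)_c$ settles. Moreover $\sum_{r=2}^m\sum_c\|\Pi^U_{c,r}f\|^2\le C$, with $C$ independent of $m$ and of the regions.
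\end{lem}

\subsection{Proof of Theorem~\ref{t:stable}}

Fix an even $m\ge4$, and let
\[
\epsilon=\epsilon(m)=\sum_{j\ge m}b_j,\qquad\text{where } b_j=\lim\sum_{\dist(u,v)=j}\|Q_vg_u\|^2.
\]
By \eqref{e:bochner}, $\epsilon$ is bounded and tends to $0$ as $m\to\infty$. For each node $c$ let $U_c=B(c,R)$, where $R$ is much larger than $m$. We write $o(1)$ for a quantity which vanishes when we first take $\lim$ and then let $R\to\infty$, with $m$ fixed. The constants $C$ do not depend on $m$ or $R$. Define
\[
h_u=E^{U_u}_{u,m}g_u,\qquad\mathcal S=\sum_{\dist(u,v)\le2m}\ip{h_u}{h_v}.
\]
Note that $Q_u$ commutes with $E_{u,m}$, so $h_u=Q_uh_u$.

\medskip\noindent\emph{Step 1: an upper bound on $\mathcal S$.}
Applying \eqref{e:poincare} to each branch at $u$ gives
\begin{equation}\label{e:approx}
\lim\sum_u\|g_u-h_u\|^2\le C\epsilon.
\end{equation}
If $\dist(u,v)\ge4$, then
\[
\ip{h_u}{h_v}=\ip{Q_vh_u}{Q_uh_v}\le\tfrac12\|Q_vh_u\|^2+\tfrac12\|Q_uh_v\|^2.
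\]
We bound $\|Q_vh_u\|$ in three cases.
\begin{enumerate}[\quad 1.]
\item If $\dist(u,v)<m$, then $Q_v$ commutes with $E_{u,m}$, so $\|Q_vh_u\|\le\|Q_vg_u\|$.
\item If $m<\dist(u,v)\le2m$, then $Q_vh_u=0$.
\item If $\dist(u,v)=m$, root the tree at $u$. Let $a$ be the parent of $v$ and $v'$ the parent of $a$. Then $E_{u,m}$ is the product of $P_{D_4(v',a)}$ and a projection that commutes with it and with $Q_v$. Since $Q_vP_{D_2(v',a)}=0$, we get $\|Q_vh_u\|\le\|M_2(v',a)g_u\|$. The sets $D_2(v',a)$ are disjoint for distinct $a$, and lie at distance at least $m$ from $u$. By \eqref{e:weighted}, these pairs contribute at most $C\epsilon$ in the limit.
\end{enumerate}
For the pairs at distance at most $2$, \eqref{e:approx} allows us to replace $h$ by $g$ at a cost of $C\sqrt\epsilon$. Comparing with \eqref{e:bochner} and using $\gamma\to0$, we obtain
\begin{equation}\label{e:upper}
\lim\mathcal S\le C\sqrt\epsilon.
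\end{equation}

\medskip\noindent\emph{Step 2: the decomposition of $\mathcal S$.}
Define
\[
\Lambda_v=E_vg_v,\qquad\Lambda_a=\sum_{u\in a}E_ag_u,\qquad H_{c,r}=\sum_{u\in B(c,r)}\Pi_{c,r}E_{u,m}g_u,
\]
computed in the regions $U_v$, $U_a$ and $U_c$ respectively. All these arrays and their summands settle, by Lemma~\ref{l:settle}, and so does $(h_u)$.

In each term $\ip{h_u}{h_v}$ of $\mathcal S$, change the region of $h_v$ to $U_u$ and apply Lemma~\ref{l:parseval}. Then change the region of each resulting term to $U_c$, where $c$ is the node indexing that term. The total error is $o(1)$. A term indexed by $(c,r)$ vanishes unless both $u$ and $v$ lie in $B(c,r)$, and all such pairs occur in $\mathcal S$. Therefore
\begin{equation}\label{e:split}
\mathcal S=\sum_a\|\Lambda_a\|^2-\sum_v(\deg v-1)\|\Lambda_v\|^2+\sum_{r=2}^m\sum_c\|H_{c,r}\|^2+o(1).
\end{equation}

\medskip\noindent\emph{Step 3: stability.}
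Let $\pi^U$ be the tree state given by the spins outside $U$, and let $w^U$ denote its weights. Both are functions of those spins. Under $\pi^{U_a}$ the function $\Lambda_a$ has mean zero, and its conditional expectation given $\sigma_v$ is $\Lambda_v^{U_a}$. So (S2) gives
\begin{equation}\label{e:S2}
\|\Lambda_a\|^2\ge\sum_{v\in a}\E_\mu\big[(1-w_{a,v}^{U_a})(\Lambda_v^{U_a})^2\big].
\end{equation}
We claim that, after summing over $a$, the region $U_a$ on the right can be replaced by $U_v$ with error $o(1)$. For $\Lambda_v$ this holds because it settles.

To treat the weights, let $Y_v^U=P_U(\sigma_vg_v)$, which also settles. With $p=\pi^U(\sigma_v=1)$ we have $\Lambda_v^U=Y_v^U(\sigma_v-p)/(p(1-p))$, so $|\Lambda_v^U|\le C|Y_v^U|$. Let $Y_v'$ be the value of $Y_v^U$ for the region $B(v,R+2)$, which contains $U_a$ and $U_v$. For each configuration $\eta$ on $B(v,2)$,
\[
\big(\pi^{U_a}(\eta)-\pi^{U_v}(\eta)\big)Y'_v=(P_{U_a}-P_{U_v})(\mathbf 1_\eta Y'_v).
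\]
This array has norm $o(1)$, because both $Y_v^U$ and $P_U(\mathbf 1_\eta Y_v^U)$ settle. By (S3) and the Cauchy--Schwarz inequality,
\[
\sum_{a}\sum_{v\in a}\E_\mu\big[|w^{U_a}_{a,v}-w^{U_v}_{a,v}|\,\Lambda_v^2\big]=o(1),
\]
which proves the claim.

Now (S1) and \eqref{e:S2} give $\sum_a\|\Lambda_a\|^2\ge\sum_v(\deg v-1+\delta)\|\Lambda_v\|^2-o(1)$. Together with \eqref{e:upper} and \eqref{e:split}, this bounds $\sum\|\Lambda_v\|^2$ and $\sum\|H_{c,r}\|^2$. A second use of \eqref{e:split} then bounds $\sum\|\Lambda_a\|^2$. We conclude that
\begin{equation}\label{e:small}
\sum_v\|\Lambda_v\|^2+\sum_a\|\Lambda_a\|^2+\sum_{r=2}^m\sum_c\|H_{c,r}\|^2\le C\sqrt\epsilon+o(1).
\end{equation}

\medskip\noindent\emph{Step 4: recovering the Dirichlet form.}
This step plays the role of Varadhan's lemma on closed forms \cite{Varadhan}. Since $E_{u,m}Q_u$ is an orthogonal projection, $\|h_u\|^2=\ip f{h_u}$. Apply Lemma~\ref{l:parseval} in $U_u$, and change regions by Lemmas~\ref{l:settle} and~\ref{l:second}. This gives
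\begin{equation}\label{e:recover}
\sum_u\|h_u\|^2=\sum_u\ip{\omega_u^{U_u}}{g_u}+\sum_{r=2}^m\sum_c\ip{\Pi^{U_c}_{c,r}f}{H_{c,r}}+o(1),
\end{equation}
where
\[
\omega_u=Q_u\Big(\sum_{a\ni u}E_af-(\deg u-1)E_uf\Big)=E_{u,2}g_u-Q_u\Pi_{u,2}f.
\]
By Lemma~\ref{l:second} and \eqref{e:small}, the double sum in \eqref{e:recover} is at most $C\epsilon^{1/4}+o(1)$. The second expression for $\omega_u$ shows that $\omega^U$ settles and that $\tn{\omega^U}\le C$.

Write $\sigma^S=\prod_{v\in S}\sigma_v$. In a region $U$, expand
\[
E_af=\sum_{S\subseteq a}\alpha_{a,S}\,\sigma^S,\qquad E_vf=\alpha_v^0+\alpha_v^1\sigma_v,
\]
where $S$ ranges over the subsets of $a$ allowed by $\psi$, and the coefficients are functions of the spins outside $U$. These expansions are unique because the allowed sets are closed downwards. For $|S|\ge2$ put $J_S=\alpha_{a,S}$, where $a$ is the hyperedge containing $S$. Put $J_{\{v\}}=\sum_{a\ni v}\alpha_{a,\{v\}}-(\deg v-1)\alpha_v^1$. Then
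\[
\omega_u^U=\sum_{S\ni u}J_S^U\,Q_u\sigma^S,
\]
and the coefficient $J_S^U$ is the same for all $u\in S$.

Any coefficients $J_S$ that do not depend on the spins in $B(u,4)$ satisfy
\begin{equation}\label{e:indep}
\sum_{S\ni u}\|J_S\|^2\le C\Big\|\sum_{S\ni u}J_S\,Q_u\sigma^S\Big\|^2.
\end{equation}
Indeed, condition on the spins outside $B(u,4)$, and let $S'\ni u$ be an allowed set. With probability at least a constant, the vertices of $B(u,4)$ with spin $1$ are exactly those of $S'$. In that case the sum on the right equals $(1-P_{\{u\}}\sigma_u)\sum_{u\in S\subseteq S'}J_S$, and the first factor is bounded below. Inverting this triangular system proves \eqref{e:indep}.

Applying \eqref{e:indep} to $J^U$ and to $J^U-J^{U'}$ shows that $J^U$ settles and that $\tn{J^U}\le C$. Let $c(S)=v$ if $S=\{v\}$, and otherwise let $c(S)$ be the hyperedge containing $S$. If $u$ belongs to that hyperedge but not to $S$, then $\ip{J_S\sigma^S}{g_u}=0$. Hence, by \eqref{e:small},
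\[
\sum_u\ip{\omega_u^{U_u}}{g_u}=\sum_S\sum_{u\in S}\ip{J^{U_u}_S\sigma^S}{g_u}=\sum_S\ip{J_S^{U_{c(S)}}\sigma^S}{\Lambda_{c(S)}}+o(1)\le C\epsilon^{1/4}+o(1).
\]
By \eqref{e:approx}, the limit of the left side of \eqref{e:recover} is at least $1-C\epsilon$. Letting $R\to\infty$ gives $1-C\epsilon\le C\epsilon^{1/4}$, which is false for large $m$.\qed

\subsection{Remaining lemmas}\label{s:remaining}

\begin{proof}[Proof of Lemma~\ref{l:tree}]
Root the tree at $c$, and call $D_j\setminus D_{j+2}$ \emph{level $j$}. Condition on the spins outside $D_r$. The operator in \eqref{e:mix} equals $P_{D_{r+2}}P_{D_r\setminus D_{r+\ell}}-P_{D_r}$. By the Markov property, its norm is the maximal correlation between levels $r$ and $r+\ell$. The set $D_r$ splits into independent components, one below each hyperedge at distance $r-1$ from $c$. The maximal correlation of a product is the largest of those of its factors \cite{Wit}, so we may consider a single component. Let $\varphi$ be a function of its at most $k-1$ spins at level $r$, with mean $0$ and variance $1$. Then $|\varphi|\le C$.

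Pin in addition any subset of level $r+\ell$ to feasible values. Let $\pi$ be the resulting tree state, and put $e_x=\Var_\pi\E_\pi[\varphi\mid\sigma_x]$. If $v$ is a vertex of the component and $a$ is a child of $v$, then $\E_\pi[\varphi\mid\sigma_a]=\E_\pi[\varphi\mid\sigma_v]$. In particular $e_x\le e_v$ for $x\in a$. If all vertices of $a$ are deep, then (S2) gives
\[
\sum_{x\in a\setminus\{v\}}(1-w_{a,x})e_x\le w_{a,v}e_v.
\]
For a deep vertex $v$ with parent $a(v)$, let $z_v=(1-w_{a(v),v})e_v$, so that $\delta e_v\le z_v\le e_v$. If all vertices of $B(v,2)$ are deep, summing over the children of $v$ and using (S1) gives
\[
\sum_{x\text{ a grandchild of }v}z_x\le(1-\delta-w_{a(v),v})e_v\le(1-\delta)z_v.
\]
Along any path in a tree, the distance to the centre of $U$ first decreases and then increases. So on a path from level $r$ to level $r+\ell$, the last inequality applies at all but the first and last $r_*+2$ vertices. It follows that the sum of $e_x$ over level $r+\ell$ is at most $C(1-\delta)^{\ell/2}$, whatever the pinning.

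Now reveal the $N\le(k\Delta)^{\ell}$ spins of level $r+\ell$ in a uniformly random order. After $j$ have been revealed, the next one increases the variance of the conditional expectation of $\varphi$ by at most $C(1-\delta)^{\ell/2}/(N-j)$ on average. The total is at most $C\ell(1-\delta)^{\ell/2}$. This proves \eqref{e:mix} with some $\theta_0<1$ in place of $\theta$.

We deduce the other two bounds as in Martinelli, Sinclair and Weitz \cite{MSW}. For any $\varphi$ let $m_j=\|M_j\varphi\|^2$, and let $q_j$ be the sum of $\|Q_x\varphi\|^2$ over level $j$. Put $W=D_j\setminus D_{j+\ell}$ and $\varphi'=(P_{D_{j+\ell+2}}-P_{D_j})\varphi$. Then
\[
M_j\varphi=M_j(I-P_W)\varphi'+M_jP_W\varphi'.
\]
Since $W$ and $D_{j+\ell+2}$ are separated, $\|(I-P_W)\varphi'\|\le\|(I-P_W)\varphi\|$. So \eqref{e:local} and \eqref{e:mix} give
\[
m_j\le C(\ell)\sum_{i=j}^{j+\ell}q_i+C_0\theta_0^{2\ell}\sum_{i=j}^{j+\ell}m_i,
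\]
with $C_0$ independent of $\ell$. Choose $\ell$ with $C_0\theta_0^{2\ell}(\ell+1)\le1/4$, and then $\theta\in(\theta_0,1)$ with $\theta^{-\ell}\le2$. For $s\in\{\theta,1\}$, multiply by $s^j$, sum over $j\ge r$ and absorb the last term. This yields $\sum_{j\ge r}s^jm_j\le C\sum_{j\ge r}s^jq_j$, which gives \eqref{e:weighted} and \eqref{e:poincare}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:second}]
Apply \eqref{e:weighted} in two branches to each term of \eqref{e:pairs}. We get
\[
\|\Pi_{c,r}f\|^2\le\sum_{i<j}\|M^{(i)}M^{(j)}f\|^2\le C\sum_{x,y}\theta^{\dist(x,y)-2r}\|Q_xQ_yf\|^2,
\]
where $x$ and $y$ lie in different branches at $c$, each at distance at least $r$ from $c$. Given $x,y$ and $r$, the node $c$ lies on the path from $x$ to $y$, and there are at most $\dist(x,y)-2r+1$ choices for it. So the total coefficient of $\|Q_xQ_yf\|^2$, over all $c$ and $r$, is bounded. The second assertion now follows from \eqref{e:bochner}.

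For the first assertion, fix $r$ and an even $\ell$. Let $W=D_r(c,c_i)\setminus D_{r+\ell}(c,c_i)$, which does not depend on $U$ once the radius is large. By \eqref{e:local}, the functions $(I-P_W)f$ form a bounded array. The operator $\Pi^{ij}_{c,r}$ is a linear combination of operators $P_{U\setminus A}$ with $A\subseteq B(c,r)$. Hence $\Pi^{ij}_{c,r}(I-P_W)f$ settles by Lemma~\ref{l:settle}.

For the remainder, use $M^{(i)}P_WP^{(i)}=0$ and the three bounds of Lemma~\ref{l:tree}:
\begin{align*}
\|\Pi^{ij}_{c,r}P_Wf\|^2&\le\|M^{(i)}P_W(I-P^{(i)})M^{(j)}f\|^2\\
&\le C\theta^{2\ell}\sum_{x\in D_r(c,c_i)}\ \sum_{y\in D_r(c,c_j)}\theta^{\dist(c,y)-r}\|Q_xQ_yf\|^2.
\end{align*}
Again $c$ lies on the path from $x$ to $y$, so the sum over $c,i,j$ is at most $C\theta^{2\ell}$, uniformly in the regions. Letting $\ell\to\infty$ completes the proof.
\end{proof}

\section{Stability of independent sets}\label{s:indep}

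In this section we prove the following theorem.

\begin{thm}\label{t:indep}
If $\rho<1$, then the hardcore model is stable at degree $\Delta$.
\end{thm}

\subsection{Inequalities at a vertex}

As in the analysis of two-spin systems on graphs \cite{LLY}, we use a potential function. Ours is a tent with its peak at the fixed point $t_*$:
\[
\chi(t)=\min\Big\{\frac t{1-t},\ m_*\Big(1-\frac t\tau\Big)\Big\}\quad(0\le t<\tau),\qquad m_*=\frac{s_*}{1-p_*}.
\]
Both expressions equal $s_*$ at $t=t_*$. For $0<q<1$ let
\[
A(q)=\frac{1-\tau q}{\tau q}\,\chi(\tau q)=\min\Big\{1,\ m_*(1-q)\Big(\frac1{\tau q}-1\Big)\Big\}.
\]
This function is nonincreasing, and it equals $1$ exactly when $q\le p_*$. Given $t_1,\dots,t_d\in[0,\tau)$, put $s_j=t_j/(1-t_j)$ and
\begin{equation}\label{e:vertex}
Y=\prod_{j=1}^d(1+s_j),\qquad p=\frac\lambda{\lambda+Y},\qquad\Xi=\sum_{j=1}^d\chi(t_j),\qquad\beta=\frac{(1-p)\,\Xi}\rho.
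\end{equation}

\begin{lem}\label{l:one}
We have $\beta\le A(p)$.
\end{lem}

\begin{proof}
Let $\zeta=1/(1-p_*)-ds_*=ds_*(1/\rho-1)>0$. Since $\Xi\le ds_*$, we have $\Xi/\rho\le\Xi+\zeta$. So it suffices to prove that
\[
\Xi+\zeta\le\frac1{1-p}\qquad\text{and}\qquad\Xi+\zeta\le m_*\Big(\frac1{\tau p}-1\Big).
\]
We use the inequality $\prod(1-x_j)\ge1-\sum x_j$ for $x_j\in[0,1]$. We also use the identity $\lambda(1-t_*)^{d-1}=m_*/\tau$, which follows from $\lambda(1-t_*)^d=p_*/(1-p_*)$.

For the first bound, raising any $t_j<t_*$ to $t_*$ increases $\Xi$ and decreases $p$. So assume that all $t_j\ge t_*$. Then
\[
\frac1{1-p}=1+\lambda\prod_j(1-t_j)\ge\frac1{1-p_*}-\frac{m_*}\tau\sum_j(t_j-t_*)=\zeta+\Xi.
\]
For the second bound, lowering any $t_j>t_*$ to $t_*$ increases both $\Xi$ and $p$. So assume that all $t_j\le t_*$, in which case $\Xi=\sum s_j$. Then
\[
\frac1p=1+\frac1\lambda\prod_j(1+s_j)\ge\frac1{p_*}-\frac\tau{m_*}\sum_j(s_*-s_j).
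\]
Hence $m_*(1/(\tau p)-1)\ge m_*/s_*-ds_*+\Xi=\zeta+\Xi$.
\end{proof}

The next lemma will allow us to merge $k-1$ vertices of a hyperedge into one.

\begin{lem}\label{l:merge}
If $\Xi>0$ and $p_*<q\le p$, then
\[
\frac\beta{1-\beta}\le\frac{\hp/p-1}{\hp/q-1}\cdot\frac{A(q)}{1-A(q)}.
\]
\end{lem}

\begin{proof}
Note that $\hp/p-1=(Y-1)/(1+\lambda)>0$. Consider
\[
\Phi=(Y-1)\Big(\frac1\beta-1\Big)=\frac{1-1/Y}{\Xi}\cdot\big(\rho(\lambda+Y)-Y\Xi\big).
\]
Both factors are nonnegative, since $\beta\le1$. While $t_j<t_*$ we have $\partial\Xi/\partial s_j=1$ and $\partial Y/\partial s_j=Y/(1+s_j)$. The logarithmic derivative of the first factor is then
\[
\frac1{(1+s_j)(Y-1)}-\frac1\Xi\le0,
\]
because $Y-1\ge\sum s_j\ge\Xi$. The derivative of the second factor is $Y\big((\rho-\Xi)/(1+s_j)-1\big)\le0$.

Raise the coordinates that are below $t_*$ up to $t_*$, continuously and one at a time. Along the way $\Phi$ does not increase, and $p$ decreases to a value at most $p_*$. Stop when $p=q$. At that moment Lemma~\ref{l:one} gives $\Phi\ge(1+\lambda)(\hp/q-1)(1/A(q)-1)$. So the initial value of $\Phi$ satisfies the same bound, which is the assertion.
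\end{proof}

\subsection{Proof of Theorem~\ref{t:indep}}

Take $r_*=4$ and let $\pi$ be a tree state. For an unpinned vertex $v$ and $a\ni v$, let $p_{v,a}\le\hp$ be the probability that $\sigma_v=1$ when the hyperedge $a$ is deleted. After this deletion the spins of $a$ are independent. When no vertex of $a$ is pinned, put
\[
t_{a,v}=\prod_{x\in a\setminus\{v\}}p_{x,a}=\pi\big(\sigma_x=1\text{ for all }x\in a\setminus\{v\}\bigm|\sigma_v=0\big)\le\tau\hp.
\]
If $B(v,2)$ is unpinned, the tree recursion says that $p_{v,a}$ is the number $p$ in \eqref{e:vertex} computed from $(t_{b,v})_{b\ni v,\,b\ne a}$, padded with zeros to length $d$. Define $\Xi_{v,a}$ and $\beta_{v,a}$ from the same list. In particular $p_{v,a}$ is then bounded below. So for deep $v$ the numbers $t_{a,v}$ lie in a fixed compact subinterval of $(0,\tau)$, on which $\chi$ is positive and Lipschitz.

For deep $v$ define provisional weights
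\[
\tilde w_{a,v}=\frac{\rho\chi(t_{a,v})}{\rho\chi(t_{a,v})+\Xi_{v,a}}.
\]
We first show that they satisfy (S2). Let $a=\{1,\dots,k\}$ consist of deep vertices, and drop $a$ from the notation. Put $q_i=t_i/\tau$. Then
\begin{equation}\label{e:q}
\frac{\hp}{q_i}=\prod_{j\ne i}\frac{\hp}{p_j},\qquad\text{so}\qquad q_i\le p_j\quad\text{for all }j\ne i.
\end{equation}
The law of $\sigma_a$ is a product of Bernoulli$(p_i)$ laws, conditioned not to be all ones. A direct computation shows that for $i\ne j$ the correlation of $\sigma_i$ and $\sigma_j$ is $-\alpha_i\alpha_j$, where $\alpha_i^2=(1-p_i)t_i/(1-t_i)$.

Let $I=\{i:\Xi_i>0\}$. The other vertices have $\tilde w_i=1$ and do not contribute to (S2). Let $X_i$ be $\sigma_i$ normalized to have mean $0$ and variance $1$. By duality, (S2) is equivalent to
\[
\Var_\pi\sum_{i\in I}y_iX_i\le\sum_{i\in I}\frac{y_i^2}{1-\tilde w_i}\qquad\text{for all }y.
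\]
The left side equals $\sum(1+\alpha_i^2)y_i^2-(\sum\alpha_iy_i)^2$. With $z_i=\alpha_iy_i$, the inequality becomes
\begin{equation}\label{e:psd}
\sum_{i\in I}(\kappa_i-1)z_i^2+\Big(\sum_{i\in I}z_i\Big)^2\ge0,\qquad\text{where }\kappa_i=\frac{\tilde w_i}{(1-\tilde w_i)\alpha_i^2}=\frac{A(q_i)}{\beta_i}.
\end{equation}

This is clear if $|I|\le1$. Otherwise label the vertices so that $1\in I$ minimizes $p_i$ over $I$. Let $I'=I\setminus\{1\}$ and $\bar A=A(p_1)\le1$. For $i\in I'$ we have $q_i\le p_1\le p_i$, so Lemma~\ref{l:one} gives $\kappa_i\ge\bar A/\beta_i\ge1$. If $\kappa_1\ge1$ as well, then \eqref{e:psd} holds.

Suppose then that $\kappa_1<1$, and let $b=A(q_1)$. We have $b<\beta_1\le\bar A\le1$, so $q_1>p_*$ and $\kappa_1\ge b/\bar A$. For $i\in I'$ we have $q_1\le p_i$, and hence $\beta_i\le b$. By \eqref{e:q}, $\sum_{i\in I'}(\hp/p_i-1)\le\hp/q_1-1$. Lemma~\ref{l:merge} therefore gives $\sum_{i\in I'}\beta_i/(1-\beta_i)\le b/(1-b)$. Since $(1-x)/(\bar A-x)$ is nondecreasing for $x<\bar A$,
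\[
\sum_{i\in I'}\frac1{\kappa_i-1}\le\sum_{i\in I'}\frac{\beta_i}{\bar A-\beta_i}\le\frac{1-b}{\bar A-b}\sum_{i\in I'}\frac{\beta_i}{1-\beta_i}\le\frac b{\bar A-b}\le\frac{\kappa_1}{1-\kappa_1}.
\]
Write $z_1=\sum_Iz_i-\sum_{I'}z_i$. The Cauchy--Schwarz inequality gives
\[
z_1^2\le\Big(1+\sum_{i\in I'}\frac1{\kappa_i-1}\Big)\Big(\Big(\sum_{i\in I}z_i\Big)^2+\sum_{i\in I'}(\kappa_i-1)z_i^2\Big).
\]
The first factor is at most $1/(1-\kappa_1)$, and \eqref{e:psd} follows.

It remains to produce the slack in (S1). If $\deg v\ge2$, then $\Xi_{v,a}$ is bounded below. Since $\rho<1$, there is a constant $c\in(0,1)$ such that
\[
\tilde w_{a,v}\le(1-c)\frac{\chi(t_{a,v})}{\sum_{a'\ni v}\chi(t_{a',v})},\qquad\text{and so}\qquad\sum_{a\ni v}\tilde w_{a,v}\le1-c.
\]
If $\deg v=1$, then $\tilde w_{a,v}=1$. The constant weights $1-1/k$ always satisfy (S2), and (S2) is preserved by convex combinations. So we take
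\[
w_{a,v}=(1-\eta)\tilde w_{a,v}+\eta(1-1/k),\qquad\eta=\frac c{2\Delta}.
\]
These weights satisfy (S2), and they satisfy (S1) with $\delta=\eta/k$. Finally, $w_{a,v}$ is a Lipschitz function of $(t_{a',v})_{a'\ni v}$. Each $t_{a',v}$ is a Lipschitz function of the marginal on $B(v,2)$, because $\pi(\sigma_v=0)\ge1/(1+\lambda)$. This gives (S3).\qed

\section{Hardness above the threshold}\label{s:hard}

Assume that $\lambda>\lambda_c$, so that $\rho>1$. Following Qiu and Wang \cite{QW}, turn a graph into a $k$-uniform hypergraph by adding $k-2$ new vertices to each edge. This preserves the maximum degree and the girth. Summing over the new vertices gives a factor $(1+\lambda)^{k-2}\psi_2(x,y)$ for each edge, where $\psi_2(x,y)=1-\tau xy$. It therefore suffices to prove hardness on graphs of large girth for the antiferromagnetic system $(\lambda,\psi_2)$.

The tree recursion of this system is \eqref{e:rec}. Since $\rho>1$, it has an outermost orbit $p^-<p_*<p^+$ of period two. Let $\mathsf q^\pm$ be the Bernoulli$(p^\pm)$ laws. The two extremal semi-translation-invariant Gibbs measures $\nu^\pm$ on the $\Delta$-regular tree have edge marginals proportional to $\psi_2(x,y)\mathsf q^\pm(x)\mathsf q^\mp(y)$, with the same normalizing constant. On a bipartite graph, let the \emph{imbalance} be the number of ones on the left minus the number on the right, and call its sign the \emph{phase}. We use the following case of a theorem of Sly and Sun.

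\begin{thm}[{\cite[Theorem 5(b)]{SS}}]\label{t:SS}
Let $\Gamma_n$ be $\Delta$-regular bipartite graphs with girth tending to infinity and edge expansion bounded below. Conditioned on the phase $\pm$, the spins around a uniformly random vertex converge in law to $\nu^\pm$. The absolute imbalance divided by $|\Gamma_n|$ converges in probability to a positive constant.
\end{thm}

\begin{lem}\label{l:gadget}
For all $m$ and $\gir$ there is a graph $\Gamma$ of maximum degree at most $\Delta$ and girth at least $\gir$, with distinct vertices $u_1,v_1,\dots,u_m,v_m$ of degree $\Delta-1$, whose joint law is pointwise within a factor of $2$ of
\[
\tfrac12(\mathsf q^+\otimes\mathsf q^-)^{\otimes m}+\tfrac12(\mathsf q^-\otimes\mathsf q^+)^{\otimes m}.
\]
\end{lem}

\begin{proof}
With high probability, all nontrivial eigenvalues of a random $\Delta$-regular graph are at most $2\sqrt{\Delta-1}+o(1)$ in absolute value \cite{Friedman}. Its girth exceeds any given constant with probability bounded below \cite{Bollobas}. Taking bipartite double covers, we obtain graphs $\Gamma_n$ as in Theorem~\ref{t:SS} which also have an automorphism exchanging the sides. Each phase therefore has probability tending to $1/2$.

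Choose independent uniformly random edges $e_j=u_jv_j$, with $u_j$ on the left. Condition on the phase $\pm$ and on the spins outside the ball of radius $r$ around $e_j$. With probability tending to $1$, these spins include those of the other chosen edges and determine the phase. In that case the conditional law of $\sigma_{e_j}$ is its law on the tree with the given boundary condition, and that boundary condition is asymptotically distributed according to $\nu^\pm$. Since $\nu^\pm$ is extremal, the expected distance of this conditional law from the edge marginal of $\nu^\pm$ tends to $0$ as $n\to\infty$ and then $r\to\infty$.

So for large $n$ there are disjoint edges $e_1,\dots,e_m$ whose joint law, in each phase, is arbitrarily close to the product of these marginals. Deleting the edges divides the law by $\prod_j\psi_2(\sigma_{e_j})$, which is positive, and renormalizes it. This gives $\Gamma$.
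\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}, Part 2]
Fix an odd $\ell\ge\max\{\gir,3\}$. A path of $\ell$ edges induces a symmetric interaction $\Psi$ between its endpoints, with positive entries. Its determinant is negative, because $\det\psi_2=-\tau$. Let $\Psi_{yy'}$ be the expectation of $\Psi$ under $\mathsf q^y\otimes\mathsf q^{y'}$. Since $\mathsf q^+\ne\mathsf q^-$, the matrix $(\Psi_{yy'})$ also has negative determinant. Thus $\Theta=\Psi_{+-}^2/(\Psi_{++}\Psi_{--})>1$.

Let $H$ be a cubic graph on $N$ vertices, and take the gadget $\Gamma$ with $m=3s$. Replace each vertex of $H$ by a copy of $\Gamma$. For each edge of $H$, match $s$ unused pairs $(u_j,v_j)$ of one copy with $s$ unused pairs of the other. Join $u$ to $u$ and $v$ to $v$ in each matched pair by new paths of $\ell$ edges. The resulting graph $H'$ has maximum degree at most $\Delta$ and girth at least $\gir$. By Lemma~\ref{l:gadget}, $Z(H')$ is within a factor of $2^N$ of
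\[
Z(\Gamma)^N(\Psi_{++}\Psi_{--})^{3sN/2}\,2^{-N}\sum_{y\in\{\pm\}^N}\Theta^{s\cdot\mathrm{cut}(y)}.
\]
So an estimate of $Z(H')$ within a factor of $2$ determines the maximum cut of $H$ up to an additive error $O(N/(s\log\Theta))$. The maximum cut is at least $3N/4$, and approximating it within some constant factor is NP-hard on cubic graphs \cite{AK}. Taking $s$ to be a large constant completes the proof.
\end{proof}

\section{From sampling to counting}\label{s:count}

\begin{proof}[Proof of Theorem~\ref{t:main}, Part 1]
The bound on the relaxation time follows from Lemma~\ref{l:lc} and Theorems~\ref{t:indep} and~\ref{t:stable}. The transition matrix $I-L/n$ has nonnegative spectrum, and every independent set has probability $e^{-O(n)}$. So the chain is within total variation distance $\varepsilon$ of $\mu$ after $O(n(n+\log(1/\varepsilon)))$ steps.

For counting we use the standard reduction, as in \cite[Section 6]{HSZ}. Number the vertices, and let $G_i$ be obtained from $G$ by deleting the first $i-1$ vertices together with all hyperedges that meet them. This does not increase the degree or decrease the girth. We have
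\[
\frac1{Z(G)}=\prod_{i=1}^n\mu_{G_i}(\sigma_i=0),
\]
and each factor is at least $1/(1+\lambda)$. Polynomially many runs of the dynamics estimate each factor to relative error $\varepsilon/(4n)$, with failure probability at most $1/(4n)$. This gives an FPRAS.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:unweighted}]
Suppose that $\lambda_c(k,\Delta)=1$. By the first equation of \eqref{e:lc}, $t\in(0,1)$ is an algebraic integer, so it is irrational. By the second, it is a quadratic irrational of norm $2^{2-k}/(\Delta-1)$. This is not an integer, a contradiction.

Let $t_\Delta\in(1/\Delta,1)$ solve $(1-t)^\Delta=\Delta t-1$, and put $T_\Delta=(\Delta-1)t_\Delta^2/(\Delta t_\Delta-1)$. By the proof of Lemma~\ref{l:lc}, $\lambda_c(k,\Delta)>1$ exactly when $T_\Delta>2^{2-k}$. We have $T_3>1$. For large $\Delta$ we have $\Delta t_\Delta=x+O(1/\Delta)$, so $\Delta T_\Delta=x^2/(x-1)+O(1/\Delta)$. Hence there is an integer $\Delta_k$ with $T_{\Delta_k}>2^{2-k}>T_{\Delta_k+1}$, and it has the stated asymptotics. Theorem~\ref{t:main} applies at $\Delta_k$ and at $\Delta_k+1$, and the other degrees follow because the classes of hypergraphs are nested. The values for $k=3,4,5,6$ are read from the following table.
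\[
\begin{array}{c|cc|cc|cc|cc}
\Delta&11&12&22&23&46&47&93&94\\\hline
T_\Delta&0.5026&0.4631&0.2591&0.2481&0.1258&0.1232&0.0627&0.0620
\end{array}
\]
\end{proof}

\end{document}
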